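\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dAS}{d(\Omega,\mathcal S)}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\V}{\mathbf V}

\begin{document}

\title{On the Longest Periods of Large Integrate-and-Fire Neural Networks with Conductance Based Synapses.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete time Integrate-and-Fire network of $N$ neurons whose asymptotic dynamics stays at distance $e^{-m}$ from the firing threshold. Cessac and Vi\'eville estimated that its periods are at most $2^{O(Nm)}$. We study how far this can be lowered, for $N\ge m$, $m$ large, and bounded potentials, currents and conductances. For conductance based synapses we assume that inhibition decays faster than the membrane leak. With one excitatory and one inhibitory time constant, we construct networks with period at least $2^{cNm^{2/3}}$, and $2^{cNm^{3/4}}$ if the two constants are equal. If the inhibitory time constant may vary from synapse to synapse, within an arbitrarily short interval, the longest period is $2^{Nm^{1-o(1)}}$, so the power of $m$ in the estimate is optimal. For the leaky model with instantaneous current synapses, the longest period is only $m^{\Theta(N)}$. At equal distance to the threshold, a conductance based neuron can thus keep exponentially more bits than a leaky one. The networks have tuned weights, and they reach a long period from every initial condition.
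\end{abstract}

A network of $N$ binary units cannot have a cycle longer than $2^N$. An Integrate-and-Fire (IF) network has real state variables and might do much better. When spikes are registered on a time grid, however, the dynamics is piecewise contracting. Whatever is stored in a potential or a conductance fades exponentially, and it can be consulted only by comparing a potential with the threshold. How many of these fading digits can a network use?

\citet{CV} approached this question through an order parameter, the distance $\dAS$ between the asymptotic dynamics and the threshold. Following the analysis by \citet{C08} of the leaky model of \citet{BMS}, called the BMS model, they proposed
\begin{equation}\label{nM}
n_M\simeq 2^{\,N\log \dAS/\log\langle\gamma\rangle}
\end{equation}
as an upper estimate for the periods, where $\langle\gamma\rangle$ is the mean contraction factor. From it they derived a bound on an effective entropy. Their simulations of $\dAS$ then suggested that conductance based synapses raise the information capacity of a network. But (\ref{nM}) has the same form for all the models compared, and no lower bound accompanies it.

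If $\dAS=e^{-m}$, the estimate allows a cycle to carry of order $m$ bits per neuron. We obtain the following values for the logarithm of the longest period, divided by $N$. They hold for $N\ge m$ and $m$ large, for networks with bounded potentials, currents and conductances. The last three lines assume that the inhibitory time constant $\tau^-$ is smaller than the leak time constant.

\begin{center}
\begin{tabular}{ll}
\hline
Model & Bits per neuron\\
\hline
BMS & of order $\log m$\\
Conductance based, time constants $\tau^+,\tau^-$ & at least $c\,m^{2/3}$\\
The same, with $\tau^+=\tau^-$ & at least $c\,m^{3/4}$\\
Inhibitory time constants in a short interval & $m^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}

Thus the exponent in (\ref{nM}) can be reduced exponentially for the model in which it originated. It can be reduced at most polynomially for the model of Cessac and Vi\'eville. No power of $m$ can be saved once each synapse has its own time constant, as in \citet{C11}.

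The closest earlier results are the upper estimates just quoted. \citet{CG} also relate the limit cycles of piecewise contracting IF networks to the distance from the discontinuities. Long cycles have been constructed in several networks with finitely many states per unit \citep{JA,LS,KKMN}, where a fixed number of states permits only a bounded number of bits per neuron. We know of no earlier lower bound on the bits per neuron that grows with $m$.

Several ingredients of our construction have a history. \citet{SS} keep a stack in the digits of a real number, and \citet{M96} does so with spiking neurons and a pacemaker in continuous time. They read the stack by an expanding operation, which is not available here. The use of shunting inhibition as a multiplication goes back to \citet{TP}. The way we merge blocks of digits is modelled on the dynamization of data structures by \citet{BS}.

Section \ref{frame} defines the models. Section \ref{theory} states the results and builds a memory out of idealized elements. Section \ref{disc} discusses what remains open. The appendix shows that neurons realize these elements, and gives the construction for the BMS model.

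\section{General framework.}\label{frame}

\subsection{Conductance based models.}

Fix any time step $\delta>0$, and call its multiples \emph{grid times}. We measure potentials from the inhibitory reversal potential. The excitatory reversal potential $E$, the threshold $\theta$ and the reset potential $V_r$ satisfy $0<\theta<E$ and $V_r<\theta$. Between grid times, neuron $k$ obeys
\begin{equation}\label{ode}
\frac{dV_k}{ds}=-\frac{V_k}{\tau_L}+i_k+g_k^+(s)\,(E-V_k)-g_k^-(s)\,V_k .
\end{equation}
The constant current $i_k$ includes the contribution of the leak reversal potential. At a grid time $t$ we set $\omega_k(t)=1$ if $V_k(t)\ge\theta$, and $\omega_k(t)=0$ otherwise. In the first case the integration on $[t,t+\delta]$ starts from $V_r$, and in the second from $V_k(t)$. The sequence of patterns $\omega(t)\in\{0,1\}^N$ is the \emph{raster plot}. The conductances are
\begin{equation}\label{cond}
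g_k^\pm(s)=\sum_jG^\pm_{kj}\sum_{t\ge0}\omega_j(t)\,\alpha_{\tau_{kj}}(s-t),
\qquad \alpha_\tau(s)=\frac{\max(s,0)}{\tau}\,e^{-s/\tau},
\end{equation}
with weights $G^\pm_{kj}\ge0$. As in \citet{CV}, the architecture is arbitrary and Dale's principle is not imposed.

Fix $\tau^+,\tau^->0$ and $0\le\beta<1$. Excitatory synapses have $\tau_{kj}=\tau^+$, and inhibitory synapses have $\tau_{kj}\in[(1-\beta)\tau^-,\tau^-]$. We call $\beta$ the \emph{dispersion}. For $\beta=0$ this is Model I of \citet{CV}, up to a translation of the potentials. We write $\tau=\tau^-$ and $\alpha^\pm=\alpha_{\tau^\pm}$, and we assume throughout that
\begin{equation}\label{fast}
\tau<\tau_L .
\end{equation}

\subsection{The BMS model.}

Here time is an integer, $0<\gamma<1$, $\theta>0$, and
\begin{equation}\label{bms}
V_k(t+1)=\gamma\,V_k(t)\,[1-\omega_k(t)]+\sum_jW_{kj}\,\omega_j(t)+i_k ,
\end{equation}
with real weights and currents, and with $\omega_k$ defined as above.

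\subsection{The order parameter.}

The distance from the $\omega$-limit set $\Omega$ to the set $\mathcal S$ where some potential equals $\theta$ is
\[
\dAS=\inf_{\V(0)}\ \liminf_{t\to\infty}\ \min_k|V_k(t)-\theta| ,
\]
where $t$ runs over grid times. The infimum is over all initial conditions in $\mathbb R^N$. A construction must therefore control every attractor of the network.

A distance to the threshold has a meaning only when the other scales are fixed. We call a network \emph{$\Lambda$-bounded} if $|i_k|\le\Lambda$ and if, on every trajectory, the upper limits of $|V_k|$ and of the conductances $g_k^\pm$ (when present) are at most $\Lambda$. For such networks $|\log\langle\gamma\rangle|$ lies between two positive constants, and (\ref{nM}) reads $2^{\Theta(Nm)}$ when $\dAS=e^{-m}$.

The letters $c,C$ denote positive constants. They may depend on the fixed parameters of the model, on $\Lambda$, and on the integers $r,p$ introduced below. They never depend on $N$, on $m$, or on the size and period of the circuits that we build.

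\section{Theoretical analysis of the periods.}\label{theory}

\subsection{The mechanism.}

\textbf{Writing.} A string of bits sent through one synapse leaves a conductance which resembles $\sum_tb_t\lambda^t$, where $t$ is the age of the bit $b_t$ and $\lambda<1$. At precision $e^{-m}$ this single number holds of order $m$ bits.

\textbf{Reading.} To see a digit with a threshold, one must first subtract all the more significant ones. These corrections are needed at smaller and smaller scales, whereas a synapse has a fixed weight. If we spend one neuron on each scale, nothing has been gained.

\textbf{Shunting.} Inhibition enters (\ref{ode}) through the product $g^-V$. A periodic input which holds $V$ near $0$, on either side, can therefore set the gain with which a stored conductance is felt. Several components of that conductance can be given independent gains. The periodic input comes from a clock of $O(m)$ neurons shared by the whole network. This is why we require $N\ge m$.

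\textbf{A hierarchy of corrections.} Each component receives its corrections through $K$ synapses. When these are used up, the digits just read are replayed, as one block, into the next component. The first component is then free to serve again with a new gain. With $r$ lasting components and a transient one, $O(K)$ neurons read $K^{r+1}$ bits in time $O(K^{r+1})$. Hence $m$ is of order $K^{r+1}$, and each neuron accounts for about $K^r$ bits.

\subsection{Upper bounds.}

\begin{proposition}\label{upper}
In a $\Lambda$-bounded network with $\dAS\ge e^{-m}$, $m\ge1$, every raster plot is eventually periodic. The period, counted in time steps, is at most $2^{CNm}$ in the conductance based models, and at most $(Cm)^N$ in the BMS model.
\end{proposition}

The first bound is the estimate (\ref{nM}), with the memory of the synapses taken into account.

\begin{proof}
Fix a trajectory. At late times, potentials and conductances are bounded by $\Lambda+1$, and $|V_k(t)-\theta|\ge e^{-m}/2$. Since $g_k^\pm(t+\delta)\ge c\sum_jG^\pm_{kj}\omega_j(t)$, the total weight of the spikes that a neuron receives at a late grid time is at most $C$.

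Suppose that the $n$ patterns before $t$ coincide with the $n$ patterns before $t'$. On the second halves of these two windows the conductances differ by at most $Ce^{-cn}+o(1)$, as $t,t'\to\infty$. Resets occur at the same places, and (\ref{ode}) contracts at rate at least $1/\tau_L$. Hence $|V_k(t)-V_k(t')|\le Ce^{-cn}+o(1)$. In the BMS model the same bound follows directly from (\ref{bms}). For some $n\le Cm$ and all late $t,t'$, this difference is less than $e^{-m}$, so $\omega(t)=\omega(t')$. The raster plot is thus eventually periodic, and its period is at most the number of blocks of length $n$ that occur. This number is at most $2^{Nn}$.

In the BMS model, a block is determined by the first firing time of each neuron within it. Indeed, this time gives the state of the neuron up to its first spike. After that spike its potential is a function of the earlier patterns of the block, so we can proceed by induction on time. Counting the possibility of no spike, there are at most $(n+1)^N$ blocks.
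\end{proof}

\subsection{Two theorems on the longest period.}

\begin{definition}
Consider the $\Lambda$-bounded networks of $N$ neurons with $\dAS\ge e^{-m}$. Their \emph{capacity} is the binary logarithm of the largest eventual least period of their raster plots. We denote it by $\cC_\beta(N,m)$ for the conductance based model with dispersion $\beta$, and by $\cC_{BMS}(N,m)$ for the BMS model.
\end{definition}

\begin{theorem}\label{main}
Assume (\ref{fast}). There is $\Lambda_0$, depending only on $\delta,\tau_L,\tau^\pm,E,\theta,V_r$, such that the following holds for $\Lambda\ge\Lambda_0$. Suppose that
\begin{enumerate}
\item[(i)] $r=2$; or
\item[(ii)] $r=3$ and $\tau^+=\tau^-$; or
\item[(iii)] $r\ge2$ is any integer and $\beta>0$.
\end{enumerate}
Then there are $c,C,m_0>0$ such that, for all $N\ge m\ge m_0$,
\[
c\,N\,m^{r/(r+1)}\le \cC_\beta(N,m)\le C\,N\,m .
\]
The lower bound is achieved by a network in which every initial condition leads to such a period.
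\end{theorem}

Since $\Lambda_0$ does not depend on $r$, case (iii) gives $\cC_\beta(N,m)=Nm^{1-o(1)}$ for every fixed $\beta>0$, as $m\to\infty$ with $N\ge m$.

\begin{theorem}\label{leaky}
For $\Lambda\ge\Lambda_0(\gamma,\theta)$ there are $c,C,m_0>0$ such that, for all $N\ge m\ge m_0$,
\[
c\,N\log_2m\le\cC_{BMS}(N,m)\le N(\log_2m+C).
\]
\end{theorem}

The upper bounds are contained in proposition \ref{upper}. The lower bound of theorem \ref{leaky} is proved in appendix \ref{Abms}. The rest of this section is devoted to the lower bound of theorem \ref{main}.

\subsection{Circuits with fading registers.}

Fix $r$ and $0<\lambda\le1/100$. A \emph{circuit of period $T$} is a finite set of elements, each of which carries a bit at every \emph{tick} $n=0,1,2,\dots$. There are two kinds of elements.

\begin{enumerate}
\item A \textbf{gate} has at most three input elements, and obeys
\[x(n+1)=\psi_n\bigl(x_1(n),x_2(n),x_3(n)\bigr),\]
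where $\psi_n$ is any $T$-periodic sequence of Boolean functions.

\item A \textbf{reader} has input \emph{lines}. Line $j$ carries the bit $x_j$ of some element, and has a real weight $w_j$ and a \emph{channel} in $\{0,\dots,r\}$. Let $u_q(n)$ be the sum of $w_jx_j(n)$ over the lines of channel $q$, and put
\[
X_0(n)=u_0(n),\qquad X_q(n)=\sum_{k=0}^n\lambda^ku_q(n-k)\quad(1\le q\le r).
\]
At tick $n$ the reader is either off, and then its bit $y(n+1)$ is $0$, or it tests
\[
Y(n)=\sum_{q=0}^r\mu_q(n)X_q(n).
\]
Then $y(n+1)=1$ if $Y(n)\ge3/4$, and $y(n+1)=0$ if $Y(n)\le1/4$. Otherwise the test is \emph{ambiguous}, and $y(n+1)$ is unconstrained. The schedule of tests and the \emph{gains} $\mu_q$ are $T$-periodic. With $W=\lambda^{-2T}$, we require
\begin{equation}\label{range}
\sum_j|w_j|\le W,\qquad|\mu_q(n)|\le W,\qquad\mu_r(n)\ge1 .
\end{equation}
\end{enumerate}

The \emph{size} of the circuit is the number of its elements and lines. A \emph{run} is any assignment of bits which obeys these rules for all sufficiently large $n$. The circuit is \emph{safe} if every run has only finitely many ambiguous tests.

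\begin{proposition}\label{real}
In each case of theorem \ref{main} there are $\lambda\le1/100$ and a grid time $t_*>0$ with the following property. For every safe circuit of period $T$ and size $Z$, there is a $\Lambda_0$-bounded network with at most $C(T+Z)$ neurons and with $\dAS\ge e^{-CT}$ which simulates it. That is, for every initial condition and after a shift of the time origin, the firing states of certain neurons at the times $nt_*$ form a run. Moreover, one neuron eventually fires exactly once in each period $Tt_*$.
\end{proposition}

This is proved in appendices \ref{Aclock}--\ref{Areal}.

\subsection{Reading many digits with few elements.}

Fix an integer $K\ge2$ and define
\[
T_1=2,\qquad T_{i+1}=3KT_i,\qquad
\cT_l=\Bigl\{\sum_{i=1}^lj_iT_i:\ j_i\in\{0,\dots,K-1\}\Bigr\},
\]
with $\cT_0=\{0\}$. Let $D_l=\max\cT_l$. By induction, $D_l<KT_l$ for $l\ge1$. So $\cT_l$ has $K^l$ elements, ordered lexicographically by $(j_l,\dots,j_1)$. It is invariant under $t\mapsto D_l-t$.

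\begin{definition}
A \emph{mirror} of order $l$, centre $n_0$ and wait $H$ is a circuit of period $T_{l+1}$, with an external input $x$ and an output $y$, which has the following property. For every input sequence and every run, only finitely many tests are ambiguous, and
\[
y(n_1+1+t)=x(n_1-1-H-t)\qquad(t\in\cT_l)
\]
for all large $n_1\in n_0+T_{l+1}\Z$.
\end{definition}

A mirror thus takes in $K^l$ bits and returns them in reverse order.

\begin{lemma}\label{mirror}
For $1\le l\le r+1$ there is a mirror of order $l$ and size $O(K)$, with any centre and with wait $0$. If $l\ge2$, every integer wait $0\le H<T_{l+1}-2D_l$ is possible as well.
\end{lemma}

\begin{proof}
We may take $n_0=0$. For $l=1$, use a two-way shift register of $K$ gates. It pushes its input at the ticks $-1-t$, and pops into an output gate at the ticks $t$, for $t\in\cT_1$ and modulo $T_2$.

Let $l\ge2$, and assume the lemma for smaller orders. The output $y$ is the bit of a reader, which tests at the ticks in $\cT_l+T_{l+1}\Z$. Its lines are arranged in levels $1,\dots,l$. Level $i<l$ uses channel $i-1$, and level $l$ uses channel $r$. Unused channels have gain $0$.

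\emph{The data line.} A gate copies $x$ at the ticks $-1-H-t$, for $t\in\cT_l$ and modulo $T_{l+1}$, and otherwise outputs $0$. It feeds level $l$ with weight $\lambda^{-H}$.

\emph{Level $1$.} There are $K$ gates, indexed by $0\le a<K$. For each $s\in T_2\Z$, gate $a$ stores $y(s+2a+1)$ and shows it at the ticks $s+2a+2,\dots,s+2K$. At other ticks it shows $0$. Its line has weight $-\lambda^{2a}$.

\emph{Level $i$, for $2\le i\le l$.} Feed $y$ into a mirror of order $i-1$, centre $D_{i-1}+2$ and wait $0$. For large $s\in T_i\Z$ and $t'\in\cT_{i-1}$, it returns $y(s+t'+1)$ at the tick $s+2D_{i-1}+3-t'$. It is followed by $K$ gates. Gate $a$ copies these bits when $s\in aT_i+T_{i+1}\Z$, and otherwise outputs $0$. So $y(s+t'+1)$ appears on its line at the tick
\[
s+e_i-t',\qquad\text{where } e_i=2D_{i-1}+4\le T_i .
\]
These ticks lie in $]s+D_{i-1},\,s+T_i]$. The line has weight $-\lambda^{2aT_i+e_i}$.

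\emph{The gains.} At the test $n=\sum_ij_iT_i\in\cT_l$, put $s_i=\sum_{i'>i}j_{i'}T_{i'}$, so that $s_l=0$. Level $1$ has gain $\lambda^{s_1-n}$, and level $i\ge2$ has gain $\lambda^{2s_i-2n}$.

The conditions (\ref{range}) hold. The size is $O(K)$ plus the sizes of one mirror of each smaller order, hence $O(K)$.

To verify the construction, take a late period and relabel the ticks so that its centre is $0$. Put $b_t=x(-1-H-t)$. We show by induction on $n\in\cT_l$ that $|Y(n)-b_n|<1/4$. The test is then unambiguous and $y(n+1)=b_n$.

The data of the present period contribute $\sum_{t\in\cT_l}b_t\lambda^{t-n}$ to $Y(n)$. Those of the next period have not arrived, because $T_{l+1}-H-D_l>D_l$. The set $\{t\in\cT_l:t<n\}$ is the disjoint union of the sets
\[
I_i=\{s_i+aT_i+t':\ 0\le a<j_i,\ t'\in\cT_{i-1}\},\qquad1\le i\le l ,
\]
and $y(t+1)=b_t$ on them by the induction hypothesis. Level $1$ contributes exactly $-\sum_{t\in I_1}b_t\lambda^{t-n}$. At level $i\ge2$, the blocks starting at $s_i+aT_i$ with $a<j_i$ have been entirely replayed, and no later block has begun its replay. The bit with index $t=s_i+aT_i+t'\in I_i$ contributes
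\[
-b_t\;\lambda^{2s_i-2n}\;\lambda^{2aT_i+e_i}\;\lambda^{n-(s_i+aT_i+e_i-t')}=-b_t\lambda^{t-n}.
\]
Thus all the terms with $t<n$ cancel, and the term with $t=n$ is $b_n$.

It remains to bound the other terms. The unread bits $t>n$ contribute at most $2\lambda$. The data of earlier periods contribute at most $2\lambda^{T_{l+1}-n}\le2\lambda$. Earlier replays at level $i\ge2$ ended by the tick $s_i-2KT_i$. They used one line at a time, with weight at most $1$ in absolute value. As $n-s_i<KT_i$, their contribution is at most
\[
2\,\lambda^{2s_i-2n}\,\lambda^{n-s_i+2KT_i}\le2\lambda^{KT_i}
\]
in absolute value, and these bounds sum to at most $4\lambda$. Finally, the finitely many ticks at which the run breaks the rules contribute $o(1)$. So $|Y(n)-b_n|\le8\lambda+o(1)<1/4$.
\end{proof}

\subsection{A counter.}

\begin{proof}[Proof of theorem \ref{main}]
Put $l=r+1$, $L=K^l$, $T=T_{l+1}=2(3K)^l$ and $D=D_l<T/3$. A \emph{cell} is a loop made of a first mirror, an adding gate and a second mirror, together with a carry gate. Both mirrors have order $l$. The first has centre $0$ and wait $T/2-D-2$. The second has centre $T/2$ and wait $T/2-D-3$. Lemma \ref{mirror} allows these waits.

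Let $t\in\cT_l$. A bit which leaves the first mirror at tick $1+t$ leaves the adding gate at $2+t$. It leaves the second mirror at $T/2+1+D-t$, and the first again at $T+1+t$. The loop therefore stores an integer modulo $2^L$, whose binary digits pass in order of increasing significance.

At the ticks $1+t$, the adding gate computes the exclusive or of the passing digit and the carry, and the carry gate computes their conjunction. At the multiples of $T$, the carry gate loads the carry of the preceding cell, or the constant $1$ if there is no preceding cell. At all other ticks it keeps its value.

Chain $M$ cells in this way. The circuit is safe and has size $O(MK)$. In every run, from some time on, the first cell is incremented once per period. Each further cell is incremented once per overflow of its predecessor. So the last cell overflows exactly once every $2^{ML}$ periods.

Proposition \ref{real} gives a network with at most $C_1(T+MK)$ neurons and with $\dAS\ge e^{-C_1T}$. An eventual period of its raster plot is a multiple of $Tt_*$. It is therefore a period of the sequence of overflows, and it lasts at least $2^{ML}$ steps.

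Choose the largest $K$ with $C_1T\le m/2$, and let $M=\lfloor N/(2C_1K)\rfloor$. Since $N\ge m$, at most $N$ neurons are used. Complete the network with isolated neurons that have zero current. For large $m$ we have $K\ge c\,m^{1/(r+1)}$, and so $ML\ge cNK^r\ge c'Nm^{r/(r+1)}$.
\end{proof}

\section{Discussion}\label{disc}

The two theorems show that $\dAS$ does not by itself determine the capacity of a class of networks. For $N\ge m$ and the same bound $e^{-m}$ on the order parameter, the BMS model holds of order $\log m$ bits per neuron, whereas conductance based models satisfying (\ref{fast}) hold a power of $m$. The proofs explain the difference. A membrane potential is erased by the spike that reveals it, so it yields only one firing time. A conductance survives the spike and can be questioned again.

The bounds also count spike patterns. By the proof of proposition \ref{upper}, a cycle of period $2^{\cC}$ contains $2^{\cC}$ different blocks of every length greater than $Cm$.

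Our statements concern the best networks in each class. These have tuned weights, some of which are exponentially small in $m$. We prove nothing about the Gaussian weights simulated by \citet{CV}, or about the limit $m\to\infty$ with $N$ fixed.

Two questions are left open. Without dispersion, the optimal power of $m$ lies between $2/3$ and $1$, or between $3/4$ and $1$ when $\tau^+=\tau^-$, and we have not determined it. Also, the construction uses both the duration of the synaptic response and the product $g^-V$. We do not know whether current based synapses with an $\alpha$ profile, which have only the first feature, can hold a power of $m$.

\appendix
\section{Appendix.}

\subsection{The clock.}\label{Aclock}

Fix $\theta_1,\theta_2$ with $\max(0,V_r)<\theta_1<\theta<\theta_2<E$. Put $V_-=\min(V_r,-\tau_L)-1$ and $g_*=\theta_1/(2E\tau_L)$. Consider a neuron with current in $[-1,0]$ and any nonnegative conductances. By (\ref{ode}), its potential eventually stays in $[V_-,E]$, and
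\begin{equation}\label{barrier}
\frac{dV}{ds}\le-\frac{\theta_1}{2\tau_L}\qquad\text{whenever }V\ge\theta_1\text{ and }g^+\le g_* .
\end{equation}

\begin{lemma}\label{force}
The following holds for such a neuron, once $V\in[V_-,E]$.
\begin{enumerate}
\item[(a)] For every $\bar g>0$ there is $B$ with this property. If $g^-\le\bar g$ and $g^+(s)\ge B\alpha^+(s-t)$ on $[t,t+\delta]$, then $V(t+\delta)\ge\theta_2$.
\item[(b)] For all $\bar g,s_1>0$ there is $S$ with this property. Suppose that the neuron fires at $t_0$ and that $g^-(s)\ge S\alpha^-(s-t_0)$. Suppose also that $g^+\le\bar g$ on $[t_0,t_0+s_1]$ and $g^+\le g_*$ on $[t_0+s_1,t_1]$. Then $V\le\theta_1$ on $]t_0,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\frac{d}{ds}(E-V)\le-B\alpha^+(s-t)(E-V)+C$, with $C$ independent of $B$. So $E-V(t+\delta)\to0$ uniformly as $B\to\infty$.

(b) On $[t_0,t_0+s_1]$ we have $dV/ds\le\bar gE$ whenever $V\ge0$. Hence $V<\theta_1$ until a time $t_0+s_0$, where $0<s_0\le s_1$ does not depend on $S$. On $[t_0+s_0,t_0+s_1]$, the derivative at $V=\theta_1$ is at most $\bar gE-S\theta_1\min_{[s_0,s_1]}\alpha^-$. This is negative for large $S$. Afterwards (\ref{barrier}) applies.
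\end{proof}

\begin{lemma}\label{clock}
For every large $\Pi\in\delta\N$ there is a network made of one \emph{pacemaker} and $2\Pi/\delta$ \emph{relays}, bounded independently of $\Pi$, with $\dAS\ge ce^{-\Pi/\tau_L}$. From every initial condition, and after a shift of the time origin, the pacemaker eventually fires exactly at the times $\Pi\Z$. For each $1\le a\le\Pi/\delta$, two relays eventually fire exactly at the times $a\delta+\Pi\Z$.
\end{lemma}

\begin{proof}
The pacemaker receives no synapse. Its current is chosen so that the solution of (\ref{ode}) issued from $V_r$ reaches $\theta$ after a time $\Pi-\delta/2$. Its equilibrium is then above $\theta$, so it fires. Thereafter it has period $\Pi$, and at grid times its potential is at distance at least $ce^{-\Pi/\tau_L}$ from $\theta$.

The relays form two chains issued from the pacemaker. Each has zero current, an excitatory synapse of weight $B$ from its predecessor, and an inhibitory synapse of weight $S$ from itself. Take $B$ from lemma \ref{force}(a) with $\bar g=1$.

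Suppose that the predecessor eventually fires exactly at the times $\Pi\Z$. Then, eventually, $g^+$ is bounded by a constant and $g^+\le g_*$ on $[s_1,\Pi]$ modulo $\Pi$. Neither that constant nor $s_1$ depends on $\Pi$. Take $S$ accordingly from lemma \ref{force}(b). By (\ref{barrier}), we have $V\le\theta_1$ on $[s_2,\Pi]$ modulo $\Pi$, with $s_2=s_1+2\tau_LE/\theta_1$. The relay is silent there. For large $\Pi$ it follows that $g^-\le1$ on $[\Pi,\Pi+\delta]$. So $V(\Pi+\delta)\ge\theta_2$ by (a), and $V\le\theta_1$ on $]\Pi+\delta,2\Pi]$ by (b). Induction along the chains ends the proof.
\end{proof}

Through its synapses from the relays, any other neuron can receive arbitrary $\Pi$-periodic sequences of nonnegative excitatory and inhibitory weights.

\subsection{A neuron as a programmable linear test.}\label{Atest}

Given $R\in2\delta\N$, call $[(n-1)R,nR]$ the $n$-th \emph{slot}, and use in it the local time $\sigma=s-nR$. Put
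\[
P_0(y)=\max(y+\tfrac12,0),\quad P_q(y)=y^{q-1}\ \ (1\le q\le p),\quad f_q(\sigma)=P_q(\sigma/R)\,e^{-\sigma/\tau}.
\]

\begin{lemma}\label{test}
Let $p\ge2$. There are $R\in2\delta\N$ and $\varepsilon,\eta\in\,]0,1]$ with the following property. Let the clock period $\Pi$ be a multiple of $R$. Let $\hat g^\pm$ be continuous $\Pi$-periodic functions with values in $[0,\eta]$. Let $v(n),\ell_0(n),\dots,\ell_p(n)\in[-\eta,\eta]$ have period $\Pi/R$ in $n$.

Then a neuron with current $-\varepsilon$ can be connected to the clock, with weights bounded independently of $p$ and $\Pi$, as follows. The neuron may have other synapses. Write its conductances as $g_\circ^\pm+\hat g^\pm+\Delta^\pm$, where $g^\pm_\circ$ is the periodic limit of the part due to the clock. If $n$ is large and $|\Delta^\pm|\le\zeta\le\eta$ in slot $n$, then:
\begin{enumerate}
\item $V\ge\theta_2$ at $\sigma=-R+\delta$, and $V\le\theta_1$ for $-R+\delta<\sigma\le-\delta$;
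\item at $\sigma=0$,
\begin{equation}\label{lin}
V-\theta=\pi_n\bigl[v(n)+\cL_n(\Delta^+,\Delta^-)\bigr]+O(\zeta^2).
\end{equation}
\end{enumerate}
Here $c\le\pi_n\le C$, and $\cL_n$ is a linear form, of norm at most $C$ for the supremum norm on the slot, which satisfies
\[
\cL_n(f_1,0)=1,\qquad\cL_n(0,f_q)=\ell_q(n)\quad(0\le q\le p).
\]
\end{lemma}

\begin{proof}
The idea is to make the membrane forget at the same mean rate as the inhibitory synapses. The gains then become moments of the potential over a long slot, and these moments can be prescribed.

\emph{The inputs.} By (\ref{fast}), the number $\bar u=(\delta/\tau)(1/\tau-1/\tau_L)$ is positive. With sums over all grid times, define
\[
g_0(s)=\frac1{\tau_L}+\bar u\sum_t\alpha^-(s-t),\quad
\rho(s)=\sum_t\alpha^+(s-t),\quad
\phi(s)=e^{-\int_s^0(g_0-1/\tau)}.
\]
Since $\int\alpha^\pm=\tau^\pm$, the mean of $g_0$ is $1/\tau$. So $\phi$, like $\rho$, is positive and $\delta$-periodic. Denote means by $\langle\cdot\rangle$, and put $U_0=\langle\phi\rangle/(E\langle\phi\rho\rangle)$.

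The functions $P_q$ are linearly independent in $L^2[-1,0]$. Let $(P_q^*)$ be the dual basis of their span. Fix $\kappa>0$ so small that, for every $z\in[-1,1]^{p+1}$, the Lipschitz function $U=U_0+\kappa\sum_qz_qP_q^*$ takes its values in $[0,2U_0]$.

Each slot, modulo $\Pi$, has its own unknowns $z\in[-1,1]^{p+1}$ and $B'\in[0,B]$. In that slot the clock delivers:
\begin{itemize}
\item at each grid time $\sigma\in[-R,0[$, the excitatory weight $u^+=\varepsilon U(\sigma/R)$ and the inhibitory weight $\bar u-(\tau^+/\tau)u^+$, which is positive for small $\varepsilon$;
\item an additional excitatory weight $B$ at $\sigma=-R$;
\item an additional inhibitory weight $S$ at $\sigma=t_0:=-R+\delta$;
\item an additional excitatory weight $B'$ at $\sigma=-\delta$.
\end{itemize}

Take $B$ from lemma \ref{force}(a) with $\bar g=\sup g_0+2$. On $[-R,-\delta]$ we have
\[
g^+\le2\varepsilon U_0\sup\rho+2\eta+CBe^{-c(\sigma+R)},
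\]
with $c,C$ independent of $p$ and $R$. We require the first two terms to sum to at most $g_*/2$. Lemma \ref{force}(b) then gives an $S$ which is independent of $p$ and $R$. For large $R$ and small $\eta$, we have $g^-\le\bar g$ on the first and last steps of the slot. Statement 1 follows, whatever the values of the unknowns.

From now on take $\Delta=0$, and let $V$ be the solution of (\ref{ode}) issued from $V_r$ at $t_0$. Lemma \ref{force} also gives
\begin{equation}\label{faces1}
V(0)\le\theta_1\ \text{ if }B'=0,\qquad V(0)\ge\theta_2\ \text{ if }B'=B .
\end{equation}

\emph{The gains.} Write (\ref{ode}) as $V'=-gV+J$, with $g=1/\tau_L+g^++g^-$ and $J=-\varepsilon+Eg^+$. Put $\Phi(s)=\exp(-\int_s^0g)$. By variation of constants, a perturbation $\Delta$ of size $\zeta$ changes $V(0)$ by
\begin{equation}\label{var}
\int_{t_0}^0\Phi\,\bigl[(E-V)\Delta^+-V\Delta^-\bigr]+O(\zeta^2),
\end{equation}
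with a constant that depends on $R$. Define
\[
\pi_n=\int_{t_0}^0\Phi\,(E-V)f_1,\qquad\Gamma_q=-\int_{t_0}^0\Phi\,Vf_q ,
\]
and let $\pi_n\cL_n$ be the linear part of (\ref{var}). We have $V\le E$, and $V\le\theta_1$ up to time $-\delta$. So, for fixed $R$, $\pi_n$ lies between two positive constants. It remains to solve, in all slots at once,
\begin{equation}\label{system}
V(0)-\theta=\pi_nv(n),\qquad\Gamma_q=\pi_n\ell_q(n)\quad(0\le q\le p).
\end{equation}

We estimate $\Gamma_q$ first for $\hat g^\pm=0$. In this estimate the constants do not depend on $\varepsilon$, on $R$, or on the unknowns. Put $F_q(s)=\int_s^0f_q$. Since $(\Phi V)'=\Phi J$, an integration by parts gives
\[
\Gamma_q=-\Phi(t_0)V_rF_q(t_0)-\int_{t_0}^0\Phi JF_q .
\]
The weights $u^+$ enter $g$ through the kernel $\alpha^+-(\tau^+/\tau)\alpha^-$. This kernel has integral zero, so its primitive decays exponentially. These weights therefore contribute $O(\varepsilon)$ to $\int_s^0g$, uniformly in $s$. Put $\chi=\exp(-B'\int_0^\delta\alpha^+)\in[c,1]$. For $t_0\le s\le-\delta$ we obtain
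\begin{align*}
\Phi(s)e^{-s/\tau}&=\chi\,\phi(s)\bigl[1+O(\varepsilon)+O(e^{-c(s+R)})\bigr],\\
J(s)&=\varepsilon\bigl[E\rho(s)U(s/R)-1\bigr]+O(1/R)+O(e^{-c(s+R)}),\\
F_q(s)e^{s/\tau}&=\tau P_q(s/R)+O(1/R)+O(e^{s/\tau}).
\end{align*}
The terms $e^{-c(s+R)}$ account for the pulses $B,S$ and for the earlier slots. The three left-hand sides are bounded on all of $[t_0,0]$. Hence the boundary term and the last step contribute $O(1)$ to $\Gamma_q$. We multiply the three expansions and average the $\delta$-periodic factors against the Lipschitz ones. This gives
\begin{align*}
\Gamma_q&=-\tau\chi\varepsilon R\int_{-1}^0\bigl[E\langle\phi\rho\rangle U(y)-\langle\phi\rangle\bigr]P_q(y)\,dy+O(\varepsilon^2R+1)\\
&=-\tau\chi E\langle\phi\rho\rangle\kappa\;\varepsilon R\,z_q+O(\varepsilon^2R+1).
\end{align*}
Choose $\varepsilon$ small and then $R$ large, so that $z_q\Gamma_q\le-2$ whenever $z_q=\pm1$. With $R$ now fixed, restoring $\hat g^\pm$ changes $\Gamma_q$ by $O(\eta)$. Thus, for small $\eta$,
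\begin{equation}\label{faces2}
\Gamma_q\le-1\ \text{ if }z_q=1,\qquad\Gamma_q\ge1\ \text{ if }z_q=-1 .
\end{equation}

The Poincar\'e--Miranda theorem \citep[see][]{Ku} states that a continuous map from a box of $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is nonpositive on one of the two faces orthogonal to the $i$-th axis and nonnegative on the other. Apply it to (\ref{system}), on the box formed by the unknowns of all $\Pi/R$ slots. The inequalities (\ref{faces1}) and (\ref{faces2}) hold whatever the values of the other unknowns. They give the required signs as soon as $\pi_n\eta<\min(1,\theta-\theta_1,\theta_2-\theta)$.
\end{proof}

\subsection{Proof of proposition \ref{real}.}\label{Areal}

Take $p=2$ in cases (i) and (ii), and $p=r$ in case (iii). Let $R$ and $\eta$ be given by lemma \ref{test}. Put $t_*=QR$ and $\lambda=e^{-t_*/\tau}$. The integer $Q\ge3$ is chosen so large that $\lambda\le1/100$ and that lemma \ref{clock} applies to every $\Pi\ge t_*$. We use a clock of period $\Pi=Tt_*$.

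All other neurons are of the type described in lemma \ref{test}, with slots shifted by a grid time if necessary. We call them \emph{units}. In each slot a unit emits one forced spike, and then makes a test at $\sigma=0$. One test out of $Q$ is \emph{active}, and its outcome is the bit of the unit. The other tests are \emph{idle}: they have $v=-\eta$ and all $\ell_q=0$. The same values serve to switch off an active test. The elements of the circuit will be units whose active tests occur at the times $nt_*$.

We choose the synapses between units first. Then $\hat g^\pm$ is defined as the periodic conductance that they transmit under a \emph{reference pattern}. In this pattern all forced spikes occur, the negating units of step 2 fire at their active tests, and there are no other spikes. Lemma \ref{test} finally supplies the weights from the clock.

The total weight that a unit receives from other units will be below a small constant. Hence, whatever those units do, lemma \ref{test} eventually applies. By (\ref{lin}), idle tests then give $V\le\theta-c$. So $\Delta^\pm$ is the response to the deviations from the reference pattern at active tests, plus a term $o(1)$ left by the transient.

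\medskip
\noindent\textbf{Step 1: gates.} Let at most eight source units have simultaneous active tests. Connect them to a target by inhibitory synapses of a small fixed weight $w$ and time constant $\tau$. Let the active test of the target come after theirs with a lag $s_0\in[R,t_*]$. In its active slot,
\[
\Delta^-(\sigma)=w\sum_{k\ge0}y_k\,\alpha^-(\sigma+s_0+kt_*)+o(1),
\]
where $y_k\le8$ is the number of source bits equal to $1$ at the $k$-th test before the latest one. The sum lies in the span of $f_1$ and $f_2$. Its coefficient on $f_2$ is $w'\sum_k\lambda^ky_k$, with $w'=w(R/\tau)e^{-s_0/\tau}$, and $\sum_{k\ge1}\lambda^ky_k<1/4$.

Let $1\le h\le8$ be an integer. Take $\ell_2=\pm\eta$, the other $\ell_q$ zero, and $v=\mp\eta w'(h-\frac12)$. For small $w$, (\ref{lin}) shows that the target computes the condition $y_0\ge h$, or its negation, with $|V-\theta|\ge c$.

So units can copy, negate, and form conjunctions and disjunctions. A gate is built in three layers. The first, at lag $R$, holds the inputs and their negations. The second, at lag $2R$, holds the eight conjunctions that identify the input triple. Each of these is switched off at the ticks where $\psi_n$ vanishes on its triple. The third, at lag $t_*$, is their disjunction.

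\medskip
\noindent\textbf{Step 2: lines.} Let a bit $x(n)$ be produced at time $nt_*$. A synapse from a unit that copies it adds to $\Delta$ a positive multiple of $x(n)$ times a profile. A synapse from a unit that negates it adds a negative multiple, by the choice of the reference pattern. Real weights are therefore available. Put $\sigma=s-(n+1)t_*$. With $O(1)$ units, a line can add to $\Delta$ any multiple of $x(n)$ times each of the following responses, on $\sigma\ge-R$.

\emph{The functions $f_1,f_2$.} On $s\ge2R$, the profiles $\alpha_{\tau'}(s-R)$ and $\alpha_{\tau'}(s-2R)$ span the functions $(a+bs)e^{-s/\tau'}$, with uniform bounds on the coefficients for $\tau'$ near $\tau$. Two units, at lags $R$ and $2R$, thus produce $f_1$ or $f_2$ in $\Delta^-$. In case (ii), they can also produce $f_1$ in $\Delta^+$.

\emph{The functions $f_q$ with $3\le q\le p$, approximately.} These are needed only in case (iii). For small $\nu>0$, consider
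\[
\tilde f_q(\sigma)=\Bigl(\frac{1-e^{-\nu\sigma}}{\nu R}\Bigr)^{q-1}e^{-\sigma/\tau}.
\]
It satisfies $|\tilde f_q-f_q|\le C\nu e^{-\sigma/(2\tau)}$ on $\sigma\ge-R$. It is a combination, with coefficients $O(\nu^{-p})$, of the exponentials $e^{-\sigma/\tau'}$ with $1/\tau'=1/\tau+k\nu$ and $0\le k<p$. Since $\beta>0$, these time constants are allowed when $\nu$ is small. Each exponential is produced by two units, as before.

\emph{The function $f_0$, for one slot only.} A unit at lag $t_*-R/2$ produces $\alpha^-(\sigma+R/2)$, which is a multiple of $f_0$. Two more units, at lags $t_*+R$ and $t_*+2R$, cancel it exactly on $\sigma\ge2R$. They read a copy of $x(n)$ made at lag $t_*$. As $Q\ge3$, nothing remains in the later active slots of the reader.

\medskip
\noindent\textbf{Step 3: readers.} Let $\xi>0$ be small, and put $\nu=\xi^{p+2}$ and $A=(2p+1)(p+2)$. A line of weight $w_j$ in channel $q\le p$ is given the inhibitory response $\xi^{A+q}w_jf_q$, with $\tilde f_q$ in place of $f_q$ if $q\ge3$. In case (ii), a line in channel $r=p+1$ is given the excitatory response $\xi^{A+p+1}w_jf_1$. The total weight of these synapses is $O(W\xi^A\nu^{-p})$.

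For $q\ge1$, the function $f_q(\sigma+kt_*)$ equals $\lambda^kf_q(\sigma)$ plus a combination of $f_1,\dots,f_{q-1}$ with coefficients $O(k^p\lambda^k)$. In the slot that ends at $(n+1)t_*$ we therefore have
\[
\Delta^-=\sum_{q=0}^p\xi^{A+q}\bigl[X_q(n)+O(W\xi)\bigr]f_q+O(W\xi^A\nu)+o(1),
\]
where the brackets do not depend on $\sigma$. In case (ii) we also have $\Delta^+=\xi^{A+p+1}X_r(n)f_1+o(1)$. In the other cases $\Delta^+=o(1)$. For this slot choose
\[
\ell_q=\xi^{p+1-q}\,\frac{\mu_q(n)}{\mu_r(n)},\qquad v=-\frac{\xi^{A+p+1}}{2\mu_r(n)} .
\]
By the choice of $A$, the quadratic error in (\ref{lin}) is $O(W^2\xi^{A+p+2})+o(1)$. Using (\ref{range}), we get
\[
V-\theta=\frac{\pi\,\xi^{A+p+1}}{\mu_r(n)}\Bigl[Y(n)-\frac12+O(W^3\xi)\Bigr]+o(1),\qquad c\le\pi\le C .
\]

Take $\xi=c_0W^{-3}$, with $c_0$ a sufficiently small constant. Then $|\ell_q|$ and $|v|$ are at most $\eta$, and both $\nu$ and the total weight are as small as required. The error inside the bracket is at most $1/8$. So every late unambiguous test has the prescribed outcome, with $|V-\theta|\ge c\,\xi^{A+p+1}/W\ge e^{-CT}$.

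\medskip
The bits of the network thus form a run, from every initial condition. Since the circuit is safe, only finitely many tests are ambiguous. The distance to the threshold has been bounded below at all other late grid times, for the units and for the clock. Hence $\dAS\ge e^{-CT}$.

There are $O(T)$ clock neurons and $O(Z)$ units. The currents, the asymptotic potentials, and the weight received by a neuron at each late grid time are bounded independently of $p$, $T$ and $Z$. This gives $\Lambda_0$. \qed

\subsection{The lower bound in theorem \ref{leaky}.}\label{Abms}

Let $T\ge4$ be even. A neuron without synapses, whose current $i$ satisfies $i(1-\gamma^{T-1/2})=(1-\gamma)\theta$, eventually has period $T$. Its potential then stays at distance at least $c\gamma^T$ from $\theta$. It drives a chain of $T$ relays, with zero currents and weights $2\theta$. Their potentials are eventually $0$ or $2\theta$. Any $T$-periodic input can thus be delivered to any other neuron.

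An \emph{even gate} is a neuron which a sufficiently large periodic input forces to fire at every late even time $t$. Its potential at $t+1$ is then an affine function of $\omega(t)$, with a $T$-periodic constant term. It can therefore answer at $t+1$ with a conjunction or disjunction of two spikes or their negations, at distance $c$ from $\theta$. It can also be switched off at chosen phases. \emph{Odd gates} are defined in the same way, with the parities exchanged.

We build $M$ stages. Stage $i$ has a neuron $\mathsf A_i$, three even gates and one odd gate. The even gates compute
\[
\mathsf K_i=\mathsf A_i\wedge\mathsf L_i,\qquad
\mathsf H_i=\neg\mathsf A_i\wedge\mathsf L_i,\qquad
\mathsf O_i=\mathsf A_i\wedge\mathsf L_i\wedge[\,t\in T\Z\,].
\]
The odd gate computes $\mathsf L_i=\mathsf H_i\vee\mathsf O_{i-1}$, with $\mathsf L_1=1$.

Put $a_0=\theta/(1-\gamma^{T-1})$. Let $a(t)=a_0$ for even $t$, and $a(t)=\theta/2$ for odd $t$. The neuron $\mathsf A_i$ receives the periodic input $a(t+1)-\gamma a(t)$. It also has a synapse of weight $-a_0(1-\gamma^2)$ from $\mathsf K_i$, whose forced spikes are compensated by the clock. Call an answer $\mathsf K_i=1$ a \emph{kick}.

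If $\mathsf A_i$ stopped firing, there would be no kicks and $V(t)-a(t)$ would tend to $0$. This is impossible, since $a_0>\theta$. After a late spike at $t_0$, in the absence of a kick,
\[
V(t)=a(t)-\gamma^{t-t_0}a(t_0)
\]
up to the next spike. A kick only lowers the potential. So all later spikes occur at even times. For even $t_0$ and no kick, the next spike is at $t_0+T$. A kick gives $V(t_0+2)=0$, and the next spike is then at $t_0+T+2$. In both cases the potential stays at distance at least $c\gamma^T$ from $\theta$.

Each kick thus advances the phase of $\mathsf A_i$ by $2$ modulo $T$. So $\mathsf O_i$ answers $1$ exactly once every $T/2$ kicks. For $i\ge2$, the gate $\mathsf L_i$ is set by $\mathsf O_{i-1}$ and is held until the next kick. Every answer $\mathsf O_{i-1}=1$ is therefore followed by a kick, and every late kick uses up at least one such answer. By induction, the answers $\mathsf O_M=1$ occur infinitely often, with frequency at most $(2/T)^M$. The eventual period is a multiple of $T$, and it is at least $(T/2)^M$.

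The network has $T+1+5M$ neurons. It is bounded in terms of $\gamma$ and $\theta$, and $\dAS\ge c\gamma^T$. Take for $T$ an even integer close to a sufficiently small constant times $m$, and take $M=\lfloor N/10\rfloor$. Complete the network with isolated neurons that have zero current. \qed

\end{document}
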